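# Zero-Sensitivity Interpolation by Tanh and Arctan Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider nets with $d$ inputs, one hidden layer of $m$ neurons, and activation function tanh or arctan. Such a net can interpolate through order $md$ generic points. We ask how many points remain possible if its Jacobian matrix must vanish exactly at each of them.

For almost every choice of more than $400(m+d)\lceil\log_2 2m\rceil$ inputs, every net whose Jacobian matrix vanishes at all of these inputs is shown to be constant. No restriction is placed on the weights.

The logarithm cannot be removed. For fixed $\varepsilon>0$, large $d$, and $d^{1/2+\varepsilon}\le m\le d$, we construct nets that take arbitrary real values, with zero Jacobian matrix, at order $d\log d$ inputs in general position. The capacity at zero sensitivity, for one output and generic inputs, is thus determined up to a constant factor in this range, and up to a factor $O(\log m)$ for $m\ge d$.

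## 1. INTRODUCTION

Martin (Reference 1) gave two methods for choosing the weights of a net with $d$ inputs and $m$ hidden neurons. Under rank conditions, one interpolates through $m+1$ points and the other through $d+1$ points. He also proposed the norm of the Jacobian matrix at the interpolation points as a measure of sensitivity to noise. His report closes with two possible uses for the freedom in the first layer of weights: to fit more points, and to reduce the sensitivity.

The first use is now well understood. Madden and Thrampoulidis (Reference 2) showed that about $md/2$ generic points can be fitted. This paper shows that, for tanh and arctan, almost all of that gain is lost when the sensitivity is required to be zero. The number of points is then at most a logarithmic factor above the sum of Martin's two numbers.

The problem is stated in Section 2. A count of equations suggests the bound $O(m+d)$, but an example shows that the count is wrong. The reason is that the critical points of a net can fill manifolds of small codimension. Section 3 describes these manifolds: along one of codimension $\rho$, every neuron coincides up to sign with another, except for neurons whose weight vectors lie in a subspace of dimension $O(\rho\log 2m)$.

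Section 4 limits the number of such coincidences at generic inputs and deduces the main result, Theorem 4.1. Almost surely, a nonconstant tanh or arctan net cannot be critical at more than $O((m+d)\log 2m)$ prescribed inputs. The best earlier bound that we know for the capacity is the parameter count $m(d+2)+1$, which makes no use of the Jacobian matrix.

Section 5 gives a construction, for arbitrary scalar outputs, that attains the order of the new bound when $d^{1/2+\varepsilon}\le m\le d$. Section 6 compares the results with earlier work. It also shows that, for binary outputs, a second hidden layer of four neurons restores order $md$.

## 2. NOTATION, STATEMENT OF THE PROBLEM, AND FIRST RESULTS

Throughout, $S$ is either $\tanh$ or $\arctan$. The logistic function gives the same nets as $\tanh$. A ***net*** with $m$ neurons is a function

$$F(x)=c_0+\sum_{j=1}^m c_jS(z_j(x)),\qquad z_j(x)=w_j\cdot x+b_j\qquad(x\in\mathbf R^d).\tag{2.1}$$

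Its Jacobian matrix is denoted by $F'$, and $x$ is ***critical*** if $F'(x)=0$. We write

$$L=\lceil\log_2 2m\rceil .$$

Inputs are in ***general position*** if every set of at most $d+1$ of them is affinely independent. "Almost every" refers to Lebesgue measure. The symbol //// ends a proof.

**Definition 2.1.** A net ***interpolates with zero sensitivity*** through the points $(x_i,y_i)\in\mathbf R^d\times\mathbf R$ if

$$F(x_i)=y_i,\qquad F'(x_i)=0\qquad(1\le i\le k).\tag{2.2}$$

The ***zero-sensitivity capacity*** $\mathrm{ZC}(d,m)$ is the largest $k$ such that, for almost every $(x_1,\dots,x_k)$, Equations 2.2 can be solved with $m$ neurons for all $y_1,\dots,y_k$.

A first lower bound comes from a standard argument (see Reference 3).

**Lemma 2.1.** Let $T:\mathbf R\to\mathbf R$ be real analytic and not a polynomial. Any $n$ conditions $f^{(e_i)}(t_i)=\eta_i$, with distinct pairs $(t_i,e_i)$, are satisfied by a sum $f$ of $n$ terms $cT(wt+b)$.

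**Proof.** Suppose that a linear combination of the $n$ functionals annihilates every $T(wt+b)$. Differentiate $h$ times in $w$ at $w=0$, and choose $b$ with $T^{(h)}(b)\ne0$. The combination then annihilates $t^h$ for every $h$, so it is trivial. Hence the vectors of values of the functionals on the functions $T(wt+b)$ span $\mathbf R^n$, and $n$ of them form a basis. ////

**Corollary 2.1.** $\mathrm{ZC}(d,m)\ge\lfloor m/2\rfloor$.

**Proof.** Choose $v$ so that the numbers $v\cdot x_i$ are distinct. Take $F(x)=f(v\cdot x)$, where $f$ has $k$ prescribed values and $k$ zero derivatives. ////

If the $w_j$ span a space of dimension $r$, then criticality at $k$ inputs amounts to $kr$ equations in $r(m+d-r)+2m$ parameters. This suggests $k=O(m+d)$. To see that it need not be so, consider the iterated second difference

$$K_B(\tau,\eta)=\sum_{e\in\{-1,0,1\}^B}(-2)^{\#\{a:\,e_a=0\}}\,S(\tau+e\cdot\eta)\qquad(\tau\in\mathbf R,\ \eta\in\mathbf R^B).\tag{2.3}$$

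It is symmetric in $\eta_1,\dots,\eta_B$ and even in each of them. It vanishes, together with all its first partial derivatives, whenever some $\eta_a=0$.

**Example 2.1.** Divide any $Bd$ inputs into $B$ groups of $d$. Let $\ell_a$ be a nonconstant affine function that vanishes on group $a$. Then $K_B(\beta,\delta\ell_1(x),\dots,\delta\ell_B(x))$ is a net with $3^B$ neurons that is critical at every input. As $\delta\to0$ it equals

$$\delta^{2B}S^{(2B)}(\beta)\prod_a\ell_a(x)^2+o(\delta^{2B}),$$

so it is nonconstant for suitable $\beta$ and $\delta$. Thus any $d\lfloor\log_3m\rfloor$ inputs are critical for some nonconstant net with $m$ neurons.

Besides basic facts on analytic sets and algebraic varieties, we use two published results.

**Ax's Theorem** (Reference 4, Theorem 3). Let $f_1,\dots,f_n$ be convergent complex power series in several variables that are linearly independent over $\mathbf Q$ modulo constants. Then the transcendence degree of $\mathbf C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ over $\mathbf C$ is at least $n$ plus the generic rank of the Jacobian matrix of $(f_1,\dots,f_n)$.

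**Entropy Inequality** (Reference 5, Theorem 11.6.1 and Lemma 11.6.1). Let $\mu$ maximize the entropy $H$, taken with natural logarithms, over a closed convex set of probability measures on a finite set. For every $\nu$ in the convex set and every event $\mathcal E$,

$$H(\mu)-H(\nu)\ge2\,(\nu(\mathcal E)-\mu(\mathcal E))^2.\tag{2.4}$$

## 3. CRITICAL MANIFOLDS: A RANK BOUND FOR THE FIRST LAYER

The net of Example 2.1 has critical hyperplanes because its neurons coincide on them. We show that coincidences are forced whenever the codimension is small compared with the rank of the weights.

**Proposition 3.1.** Let $F$ be a nonconstant net with at most $m$ neurons. Let $V\subset\mathbf R^d$ be a connected real analytic submanifold of codimension $\rho$ that consists of critical points. There is a subspace $U\subset\mathbf R^d$ with

$$\dim U\le123\rho L$$

and the following property. For each $j$ with $w_j\notin U$, there are an index $l\ne j$ and a sign $\sigma=\pm1$ such that $z_j=\sigma z_l$ on $V$ and $w_j-\sigma w_l\in U$.

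The proof needs three lemmas. For these, fix an integer $\rho\ge1$ and a sum

$$G=\sum_{j\in J}c_jS(z_j),\qquad |J|\le m,\quad c_j\ne0 .$$

Call a connected real analytic submanifold $V$, with affine hull $A$, ***admissible*** if

(a) $\dim A-\dim V\le\rho$;

(b) every point of $V$ is critical for the restriction of $G$ to $A$;

(c) at every $x\in V$, the numbers $|z_j(x)|$, $j\in J$, are distinct.

Let $E$ be the space of linear forms on the direction space of $A$. Let $\bar w_j\in E$ be the restriction of $w_j$, and let $r(V)$ be the dimension of the real span of the $\bar w_j$.

Put $\mathbf K=\mathbf Q$ if $S=\tanh$, and $\mathbf K=\mathbf R$ if $S=\arctan$. A ***class*** is a line $\mathbf K\bar w_j$ with $\bar w_j\ne0$. The set $\mathcal C$ of classes has at most $m$ members.

A real subspace $\Lambda\subset E$ is ***small*** if it is spanned by at most $2\rho$ classes; the zero subspace is included. A class is ***isolated modulo*** $\Lambda$ if its image in $E/\Lambda$ is nonzero and differs from the image of every other class.

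**Lemma 3.1.** Let $V$ be admissible. Let $\Sigma$ be a set of classes whose generators, restricted to one tangent space of $V$, are linearly independent over $\mathbf R$. Then there is a small $\Lambda$ modulo which no member of $\Sigma$ is isolated.

**Proof.** *Step 1. A rational form of the gradient.* Place the origin at a point of $V$. For each class $C$, choose a generator $v_C$ and write $\bar w_j=a_jv_C$ for the nonzero $\bar w_j$ in $C$. If $S=\tanh$, choose $v_C$ so that all these $a_j$ are integers. Define

$$t_C(x)=e^{2v_C(x)},\ \ \mathbf G=\mathbf C\setminus\{0\}\quad(S=\tanh);\qquad t_C(x)=v_C(x),\ \ \mathbf G=\mathbf C\quad(S=\arctan).$$

The sum $\sum c_ja_jS'(a_jv_C(x)+z_j(0))$ over the neurons of class $C$ is a rational function $R_C(t_C(x))$. Condition (b) reads

$$\sum_{C\in\mathcal C}R_C(t_C)\,v_C=0\qquad\text{on }V.\tag{3.1}$$

The function $R_C$ is not zero. Indeed, the lowest pole of $\tau\mapsto S'(a_j\tau+z_j(0))$ in the upper half plane is

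$$-z_j(0)/a_j+i\gamma/|a_j|,$$

where $\gamma=\pi/2$ for tanh and $\gamma=1$ for arctan. If $|a_j|$ is largest in its class, then by (c) no other term has this pole.

Also, $R_C$ vanishes on $\mathbf P^1\setminus\mathbf G$, where $\mathbf P^1$ is the Riemann sphere. Therefore $R_C$ has a pole $p_C$, and all its poles lie in $\mathbf G$.

*Step 2. An algebraic variety.* Let $Y$ be the Zariski closure in $(\mathbf P^1)^{\mathcal C}$ of the image of $V$ under $t=(t_C)$. It is irreducible, because the analytic functions on $V$ form an integral domain. Equation 3.1 holds as an identity of rational functions on $Y$. Let $n$ be the rank over $\mathbf K$ of the vectors $v_C$. We claim that

$$\dim Y\ge n-\rho.\tag{3.2}$$

By (a), the map $(v_C)$ has rank at least $r(V)-\rho$ on $V$. For arctan we have $n=r(V)$, and the claim follows.

For tanh, choose a $\mathbf Q$-basis $v_1,\dots,v_n$ among the $v_C$. As functions on $V$, these are independent over $\mathbf Q$ modulo constants, because $A$ is the affine hull of $V$. By Ax's Theorem, the functions $v_i$ and $e^{2v_i}$ together have transcendence degree at least $n+r(V)-\rho$. The $v_i$ alone have transcendence degree at most $r(V)$. This proves Inequality 3.2.

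*Step 3. Poles along a subvariety.* For an irreducible closed subvariety $D\subset Y$, let $P(D)$ be the set of classes $C$ such that $t_C$ is constant on $D$ and equal to a pole of $R_C$. Then

$$\dim D\le n-\operatorname{rank}_{\mathbf K}P(D).\tag{3.3}$$

To see this, let $\Gamma\supset P(D)$ consist of the classes for which $t_C$ lies in $\mathbf G$ at a general point of $D$. All other coordinates are constant on $D$.

A $\mathbf K$-linear relation among the $v_C$, $C\in\Gamma$, gives a relation among the $t_C$. It has the form $\prod t_C^{e_C}=1$ for tanh and $\sum e_Ct_C=0$ for arctan. This relation holds on $t(V)$. By density it holds on the open part of $Y$ where these coordinates lie in $\mathbf G$, and hence at a general point of $D$.

The function field of $D$ is therefore algebraic over the field generated by the coordinates in any $\mathbf K$-basis of $\Gamma$. Choose a basis that extends a basis of $P(D)$. The coordinates in $P(D)$ are constant on $D$, so Inequality 3.3 follows.

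*Step 4. Cutting with poles.* Suppose that the lemma is false. By the independence of $\Sigma$, the projection $Y\to(\mathbf P^1)^\Sigma$ has Zariski dense image. Since $Y$ is projective, the projection is onto. Fix $y^\circ\in Y$ with $t_C(y^\circ)=p_C$ for all $C\in\Sigma$.

We construct irreducible closed subvarieties $Y=D_0\supset D_1\supset\dots\supset D_{\rho+1}$, all containing $y^\circ$, such that

$$\dim D_h=\dim Y-h,\qquad\operatorname{rank}_{\mathbf K}P(D_h)\ge2h.\tag{3.4}$$

For any such $D_h$, Inequalities 3.2 and 3.3 give

$$\operatorname{rank}_{\mathbf K}P(D_h)\le h+\rho.\tag{3.5}$$

Suppose that $D_h$ has been found and $h\le\rho$. By Inequality 3.5, the real span $\Lambda$ of $P(D_h)$ is small. Hence some $C\in\Sigma$ is isolated modulo $\Lambda$. The coordinate $t_C$ is not constant on $D_h$. Otherwise it would equal $p_C$ there, and $C$ would lie in $\Lambda$. Let $D_{h+1}$ be a component through $y^\circ$ of $D_h\cap\{t_C=p_C\}$. Its dimension is $\dim D_h-1$.

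Apply to Equation 3.1 a linear functional that vanishes on $\Lambda$ but not on $v_C$. This expresses $R_C(t_C)$ as a linear combination of the $R_{C'}(t_{C'})$ with $C'\ne C$ and $C'\not\subset\Lambda$. The function $R_C(t_C)$ is not regular on $Y$ at a general point of $D_{h+1}$, since its reciprocal vanishes there. So one of these classes $C'$ belongs to $P(D_{h+1})$.

Because $C$ is isolated, $v_C$ and $v_{C'}$ are independent over $\mathbf K$ modulo $\Lambda$. The set $P(D_{h+1})$ contains $P(D_h)$, $C$ and $C'$. Its rank is thus at least $2h+2$, which completes the construction.

For $h=\rho+1$, Inequalities 3.4 and 3.5 contradict each other. ////

Put $s=104\rho L$. Call a probability measure $\mu$ on $\mathcal C$ ***spread*** if

$$\mu\{C:C\subset W\}\le(\dim W)/s\qquad\text{for every real subspace }W\subset E .$$

The spread measures form a compact convex set. If $r(V)\ge s$, this set contains the uniform measure on $s$ classes that are independent over $\mathbf R$.

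**Lemma 3.2.** Let $V$ be admissible and $\mu$ spread. There is a small $\Lambda$ such that the classes isolated modulo $\Lambda$ have total mass less than $1/4$.

**Proof.** Suppose not. There are at most $(m+1)^{2\rho}\le2^{2\rho L}$ small subspaces. Let $N\subset E$ be the annihilator of a tangent space of $V$, so that $\dim N\le\rho$.

We select classes one at a time, keeping them independent over $\mathbf R$ modulo $N$. Call a small $\Lambda$ *settled* once a selected class is isolated modulo $\Lambda$.

While at most $12\rho L$ classes have been selected, they span with $N$ a space of dimension at most $13\rho L$. That space has mass at most $1/8$. For each unsettled $\Lambda$, a $\mu$-random class therefore lies outside that space and is isolated modulo $\Lambda$ with probability at least $1/8$. So some permitted choice settles at least one eighth of the unsettled subspaces.

Since $(7/8)^6<1/2$, all small subspaces are settled after at most $12\rho L$ selections. The selected classes contradict Lemma 3.1. ////

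**Lemma 3.3.** Every admissible $V$ satisfies $r(V)<122\rho L$.

**Proof.** When $r(V)\ge s$, let $\Phi(V)$ be the largest entropy of a spread measure. Thus $0\le\Phi(V)\le\ln m$. Let $\mu$ attain this maximum, and let $\Lambda$ be given by Lemma 3.2.

Choose a point near which the forms in $\Lambda$ define a map of constant rank on $V$. Let $V'$ be a small connected piece of the level set through that point, and let $A'$ be its affine hull. Then

$$\dim A-\rho-\dim\Lambda\le\dim V'\le\dim A'\le\dim A-\dim\Lambda .$$

Hence $V'$ is admissible and $r(V')\ge r(V)-3\rho$. We claim that

$$\Phi(V')\le\Phi(V)-1/8\qquad\text{if }r(V')\ge s.\tag{3.6}$$

Restriction to $A'$ annihilates $\Lambda$ and sends each class of $V$ to a class of $V'$ or to zero. Every class of $V'$ arises in this way. Let $\mu'$ attain $\Phi(V')$, and define $\nu$ by dividing the mass of each class of $V'$ equally among its preimages. The measure $\nu$ is spread, because restriction does not increase the dimension of a subspace.

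Let $\alpha$ be the $\nu$-mass of the classes isolated modulo $\Lambda$. Any other class in the support of $\nu$ has the same restriction as a second class. Therefore

$$H(\nu)\ge\Phi(V')+(1-\alpha)\ln2 .$$

If $\alpha\le1/2$, Inequality 3.6 follows from $H(\nu)\le\Phi(V)$. If $\alpha>1/2$, Inequality 2.4 gives $H(\nu)\le\Phi(V)-1/8$, and it follows again.

Now repeat the passage from $V$ to $V'$. The entropy can drop by $1/8$ at most $8\ln m\le6(L-1)$ times. After at most $6L$ steps the rank is therefore below $s$. Consequently $r(V)<s+18\rho L=122\rho L$. ////

**Proof of Proposition 3.1.** Since $F$ is analytic and nonconstant, $\rho\ge1$. Let $A$ be the affine hull of $V$. Let $A^\perp$ be the space of vectors normal to $A$; its dimension is at most $\rho$.

Group together the neurons whose functions $z_j$ agree up to sign on $A$. Since $S$ is odd, each group combines on $A$ into a single term. Discard the terms with coefficient zero. This gives a sum $G$, with index set $J$, that equals $F-c_0$ on $A$.

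If some $c_j$ in Equation 2.1 is zero, that term is not counted as a neuron of $F$. Thus $J$ contains every neuron that is alone in its group.

For distinct $j,l\in J$, neither $z_j-z_l$ nor $z_j+z_l$ vanishes identically on $V$. Condition (c) therefore holds on some connected open subset of $V$. By analyticity, this subset still has affine hull $A$, so it is admissible. By Lemma 3.3, the space

$$U=A^\perp+\operatorname{span}\{w_j:j\in J\}$$

has dimension at most $\rho+122\rho L\le123\rho L$.

If $w_j\notin U$, then $j$ is not alone in its group. So $z_j=\sigma z_l$ on $A$ for some $l\ne j$, and $w_j-\sigma w_l\in A^\perp\subset U$. ////

## 4. GENERIC INPUTS: AN UPPER BOUND FOR ZC(d, m)

**Theorem 4.1.** Let $S$ be $\tanh$ or $\arctan$, and let

$$k>400(m+d)\lceil\log_2 2m\rceil .$$

For almost every $(x_1,\dots,x_k)\in(\mathbf R^d)^k$, every net with one hidden layer of $m$ neurons that satisfies $F'(x_1)=\dots=F'(x_k)=0$ is constant. In particular,

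$$\mathrm{ZC}(d,m)\le400(m+d)\lceil\log_2 2m\rceil .$$

The first assertion extends to nets with several outputs, by applying it to each output. Its proof combines Proposition 3.1 with the following count of coincidences.

**Lemma 4.1.** Suppose that the $kd$ coordinates of $x_1,\dots,x_k$ are algebraically independent over $\mathbf Q$. Let $\mathcal A$ be any set of $n\ge1$ distinct affine functions on $\mathbf R^d$. Let $\varphi_i$ be the fraction of the members of $\mathcal A$ that agree at $x_i$ with another member. Then

$$\sum_{i=1}^k\varphi_i\le(n+d+1)\log_2n .$$

**Proof.** Let $\pi_i$ be a permutation of $\mathcal A$ whose cycles are the maximal sets of members with a common value at $x_i$. Put $\delta_i(a)=\pi_i(a)-a$. This affine function vanishes at $x_i$. For a subspace $W$ of the space of affine functions, define

$$\varphi_i(W)=\frac1n\,\#\{a:0\ne\delta_i(a)\in W\},\qquad g(W)=\frac1n\sum_{a\in\mathcal A}\log_2|\mathcal A\cap(a+W)| .$$

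Both vanish at $W=0$. On the whole space they equal $\varphi_i$ and $\log_2n$.

For $W\subset W'$ we have

$$g(W')-g(W)\ge\varphi_i(W')-\varphi_i(W).\tag{4.1}$$

Indeed, suppose that a coset of $W$ contains $q\ge1$ members of $\mathcal A$, of which $e$ satisfy $\delta_i(a)\in W'\setminus W$. Their images under $\pi_i$ are $e$ further members of the same coset of $W'$. The contribution of the $q$ members to $n(g(W')-g(W))$ is thus at least $q\log_2(1+e/q)\ge e$. Summing over cosets gives Inequality 4.1.

Fix $\lambda>0$. Let $W_\lambda$ be a maximizer of $g(W)-\lambda\dim W$ of largest dimension. Let $N_{i,\lambda}$ be a maximizer of $\varphi_i(N)-\lambda\dim N$. The space $N_{i,\lambda}$ is spanned by the differences $\delta_i(a)$ that it contains, since otherwise their span would do better.

With $N=N_{i,\lambda}$ and $W=W_\lambda$, Inequality 4.1 gives

$$\begin{aligned}g(W+N)-g(W)&\ge\varphi_i(W+N)-\varphi_i(W)\ge\varphi_i(N)-\varphi_i(N\cap W)\\&\ge\lambda\,(\dim N-\dim(N\cap W))=\lambda\,(\dim(W+N)-\dim W).\end{aligned}$$

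So $W+N$ is also a maximizer, and hence $N_{i,\lambda}\subset W_\lambda$.

Let $R=\dim W_\lambda$. Choose a basis of $W_\lambda$, and choose one representative in $\mathcal A$ for each coset that meets $\mathcal A$. Let $\mathbf F$ be the field generated by the coefficients of the basis and by the coordinates, in that basis, of each member of $\mathcal A$ minus its representative. The transcendence degree of $\mathbf F$ over $\mathbf Q$ is at most $R(d+1)+Rn$.

Every difference $\delta_i(a)$ in $W_\lambda$ has coefficients in $\mathbf F$. Thus $x_i$ satisfies $\dim N_{i,\lambda}$ independent affine equations over $\mathbf F$. Comparing transcendence degrees gives

$$kd\le R(n+d+1)+\sum_i(d-\dim N_{i,\lambda}),$$

that is,

$$\sum_i\dim N_{i,\lambda}\le(n+d+1)\dim W_\lambda.\tag{4.2}$$

The function $\lambda\mapsto\max_W(g(W)-\lambda\dim W)$ is continuous and piecewise linear. Its slope is $-\dim W_\lambda$ except at finitely many points. It equals $\log_2n$ at $\lambda=0$ and vanishes for large $\lambda$. Hence $\int_0^\infty\dim W_\lambda\,d\lambda=\log_2n$. In the same way, $\int_0^\infty\dim N_{i,\lambda}\,d\lambda=\varphi_i$. Integrating Inequality 4.2 proves the lemma. ////

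**Proof of Theorem 4.1.** Suppose that the input tuples which are critical for some nonconstant net do not form a null set.

*Step 1. Critical manifolds through the inputs.* A nonconstant net can be written with $n$ neurons, $1\le n\le m$, so that $c_j\ne0$, $w_j\ne0$, and $z_j\ne\pm z_l$ for $j\ne l$. Let $r\ge1$ be the rank of the $w_j$. For fixed $n$ and $r$, the parameters $(w_j,b_j,c_j)_{1\le j\le n}$ of such nets form a real analytic manifold $\Theta_{n,r}$ of dimension

$$p=r(n+d-r)+2n\le r(3m+d).\tag{4.3}$$

The equations $F'(x_i)=0$ define an analytic subset of $\Theta_{n,r}\times\mathbf R^{kd}$. This subset is a countable union of analytic submanifolds. By Sard's theorem, for some $n$ and $r$, one of these submanifolds projects to $\mathbf R^{kd}$ submersively at some point. There are therefore an open set $O\subset\mathbf R^{kd}$ and an analytic map $\theta:O\to\Theta_{n,r}$ such that the net $\theta(x)$ is critical at $x_1,\dots,x_k$.

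Shrink $O$ so that $\theta$ and all the maps $x\mapsto(\theta(x),x_i)$ have constant rank. Choose $x^\circ\in O$ with algebraically independent coordinates; almost every point has this property. Let $F$ be the net $\theta(x^\circ)$.

The fiber of $\theta$ through $x^\circ$ is a manifold of dimension at least $kd-p$. On it, each projection $x\mapsto x_i$ has constant rank, say $d-\rho_i$. These ranks sum to at least the dimension of the fiber, so $\sum\rho_i\le p$.

The local image of the $i$th projection is a connected analytic manifold $V_i$ through $x_i^\circ$. It has codimension $\rho_i$ and consists of critical points of the single net $F$. Let $U_i$ be the subspace that Proposition 3.1 assigns to $V_i$. By Inequality 4.3,

$$\sum_i\dim U_i\le123\,L\,r\,(3m+d).\tag{4.4}$$

*Step 2. A common set of neurons.* Build a random chain $0=X_0\subset X_1\subset\dots\subset X_r$ as follows. Given $X_h$ with $h<r$, put $T_h=\{j:w_j\notin X_h\}$. Choose $j_h$ uniformly from $T_h$, and let $X_{h+1}=X_h+\mathbf Rw_{j_h}$.

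Fix $i$. The dimension of $X_h+U_i$ grows from $\dim U_i$ to at least $r$. Hence $w_{j_h}\in X_h+U_i$ for at most $\dim U_i$ values of $h$.

Let $f_{i,h}$ be the fraction of the indices $j\in T_h$ with $w_j\in X_h+U_i$. Taking expectations gives $\sum_{h<r}\mathbf Ef_{i,h}\le\dim U_i$. By Inequality 4.4, some outcome and some $h<r$ satisfy

$$\sum_if_{i,h}\le123\,L\,(3m+d).\tag{4.5}$$

*Step 3. Counting coincidences.* Let $\mathcal A=\{\pm z_j:j\in T_h\}$. It consists of $2|T_h|\le2m$ distinct affine functions.

Suppose that $w_j\notin X_h+U_i$. Proposition 3.1 gives $l\ne j$ with $z_j(x_i^\circ)=\sigma z_l(x_i^\circ)$ and $w_j-\sigma w_l\in U_i$. The last condition forces $w_l\notin X_h$, so $l\in T_h$. Thus each of $z_j$ and $-z_j$ agrees at $x_i^\circ$ with another member of $\mathcal A$. In the notation of Lemma 4.1, $\varphi_i\ge1-f_{i,h}$.

That lemma and Inequality 4.5 now give

$$k\le123L(3m+d)+(2m+d+1)L\le400(m+d)L,$$

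contrary to the hypothesis. ////

**Remark 4.1.** By Example 2.1, the threshold in the first assertion of Theorem 4.1 is sharp up to an absolute constant factor whenever $3\le m\le d$.

## 5. NETS THAT ATTAIN THE LOGARITHM

Example 2.1 gives the same output at every input. We now obtain the logarithmic gain with arbitrary outputs.

**Proposition 5.1.** Let $B\ge2$ be an integer, and suppose that $m\ge30\cdot4^B\sqrt d$. For any $B\lfloor(d+1)/2\rfloor$ inputs in general position and any real outputs, some net with $m$ neurons interpolates with zero sensitivity.

The inputs will be treated in groups, each by the following lemma. Its proof uses the observation behind Martin's second method: an affine map can send affinely independent inputs to any desired points. The passage from small outputs to all outputs by scaling is as in Reference 2.

**Lemma 5.1.** Let $T$ be real analytic and not identically zero, with limit zero at $\pm\infty$. Given at most $n^2$ affinely independent inputs and any real outputs, some sum of $14n$ terms $cT(z(x))$, with $z$ affine, satisfies Equations 2.2.

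**Proof.** By Lemma 2.1, there is a sum $\psi$ of six terms $cT(wt+b)$ with $\psi=\psi'=0$ and $\psi''=1$ at both $0$ and $1$. Since $T$ is nonconstant and has an extremum, we can choose $\alpha,\beta$ with $T'(\beta)=0$ and $T'(\beta+\alpha)\ne0$. For $u,v\in\mathbf R^n$ and $\tau\in\mathbf R^{n\times n}$, put

$$G_\tau(u,v)=\sum_{a=1}^n\Big[\psi(u_a)+\psi(v_a)+T\Big(\beta+\alpha u_a+\sum_b\tau_{ab}v_b\Big)-T(\beta+\alpha u_a)\Big].$$

This sum has $14n$ terms.

Let $e_1,\dots,e_n$ be the standard basis. Each point $(e_a,e_b)$ is a critical point of $G_0$, with value zero and identity Hessian. For small $\tau$, the Implicit Function Theorem continues it to a critical point $P_{ab}(\tau)$ of $G_\tau$. Let $y_{ab}(\tau)$ be the value there.

Because the point is critical, its motion does not contribute to the first derivative of $y_{ab}$. At $\tau=0$ we therefore have

$$\frac{\partial y_{ab}}{\partial\tau_{a'b'}}=\begin{cases}T'(\beta+\alpha),&(a',b')=(a,b),\\0,&\text{otherwise.}\end{cases}$$

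So the arrays $(y_{ab}(\tau))$ fill a neighborhood of zero. After multiplying $G_\tau$ by a constant, we obtain any desired array of critical values. Assign distinct pairs $(a,b)$ to the inputs, and compose with an affine map that sends each input to its point $P_{ab}(\tau)$. ////

**Proof of Proposition 5.1.** Divide the inputs into $B$ groups of size $\lfloor(d+1)/2\rfloor$. For each group we construct a net that satisfies Equations 2.2 on that group and has zero value and zero gradient on the others. The sum of these $B$ nets solves the problem.

Fix a group, and number the others $1,\dots,B-1$. The union of any two groups is affinely independent. Hence there are affine functions $\ell_a$ that equal $0$ on group $a$ and $1$ on the fixed group. Write

$$\ell=(\ell_1,\dots,\ell_{B-1}),\qquad\lambda=\sum_a(\ell_a-1),\qquad K=K_{B-1},\qquad T(\tau)=K(\tau,1,\dots,1).$$

The function $T$ is a finite difference of $S$ of positive order, so it tends to zero at $\pm\infty$. It is not identically zero. Otherwise $S$ would agree on the integers with a polynomial, which is impossible for a bounded, strictly increasing function.

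Apply Lemma 5.1 to the fixed group, with $n=\lceil\sqrt d\,\rceil$, to obtain a sum $\sum_jc_jT(z_j)$. Put

$$f(x)=\sum_jc_jK(z_j(x),\ell(x)).$$

At an input $x_i$ of the fixed group we have $f(x_i)=y_i$. The part of the gradient that comes from the $z_j$ vanishes there. Since $K$ is symmetric in its last $B-1$ arguments, the remaining part is $\nabla f(x_i)=\gamma_i\nabla\lambda$ for some number $\gamma_i$.

To remove it, take

$$g(x)=c\,[K(z(x)+\lambda(x),\ell(x))-K(z(x),\ell(x))].$$

On the fixed group $\lambda=0$, so $g(x_i)=0$ and $\nabla g(x_i)=cT'(z(x_i))\nabla\lambda$. The derivative $T'$ takes both signs. For large $c$ we can therefore choose the affine function $z$ so that $cT'(z(x_i))=-\gamma_i$ throughout the group.

Then $f+g$ satisfies Equations 2.2 on the fixed group. On every other group some $\ell_a$ is zero, so $f+g$ vanishes there together with its gradient. The total number of neurons is at most

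$$B\,3^{B-1}\big(14\lceil\sqrt d\,\rceil+2\big)\le30\cdot4^B\sqrt d .\qquad////$$

**Corollary 5.1.** There are absolute constants $c,C>0$ with the following property. If $0<\varepsilon\le1/2$, $d$ is sufficiently large in terms of $\varepsilon$, and $d^{1/2+\varepsilon}\le m\le d$, then

$$c\,\varepsilon\,d\log d\le\mathrm{ZC}(d,m)\le C\,d\log d .$$

**Proof.** Use Proposition 5.1 with $B=\lfloor\log_4(d^\varepsilon/30)\rfloor$ for the lower bound, and Theorem 4.1 for the upper bound. ////

## 6. COMPARISONS AND APPLICATIONS

For a real analytic activation function that is not a polynomial, Reference 2 shows that $2\lceil k/d\rceil$ neurons fit arbitrary real outputs at almost every $k$-tuple of inputs. Combining this with Theorem 4.1 separates one hidden layer from two.

**Corollary 6.1.** Let $S$ be $\tanh$ or $\arctan$. For almost every $k$-tuple of inputs, and all outputs in $\{0,1\}$ that are not all equal, the following hold.

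(a) Interpolation with zero sensitivity and one hidden layer requires

$$m\ge\frac{k}{400\lceil\log_2 2k\rceil}-d .$$

(b) It is possible with two hidden layers, of $2\lceil k/d\rceil$ and $4$ neurons.

**Proof.** Part (a) is clear if $m>k$, and follows from Theorem 4.1 otherwise. For (b), let $G$ be an ordinary interpolating net with $2\lceil k/d\rceil$ neurons. Lemma 2.1 gives a sum $\psi$ of four terms with $\psi(0)=0$, $\psi(1)=1$ and $\psi'(0)=\psi'(1)=0$. Take $\psi\circ G$. ////

For example, when $k=d^2$, two hidden layers need $O(d)$ neurons. One hidden layer needs at least a constant times $d^2/\log d$.

Reference 1 suggests that low sensitivity calls for small weights. Above the threshold of Theorem 4.1, bounded weights keep the sensitivity away from zero.

**Corollary 6.2.** Let $k$ and the inputs be as in Theorem 4.1, and fix outputs that are not all equal. If a sequence of interpolating nets with $m$ neurons has $\max_i\|F'(x_i)\|\to0$, then the largest absolute value of its weights and biases tends to infinity.

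**Proof.** Otherwise the parameters of a subsequence converge. The limit is a nonconstant net that is critical at every input. ////

The conclusion of Theorem 4.1 fails for sigmoids that are constant outside a bounded interval. Baum's construction (Reference 6) encloses up to $d$ inputs in general position in a thin slab, using two neurons. With such a sigmoid it fits binary outputs at order $md$ points, and the resulting function is locally constant at each of them.

Czarnecki and others (Reference 7) show that sufficiently large rectifier nets can fit prescribed values and gradients. The law of robustness conjectured by Bubeck, Li and Nagaraj (Reference 8), and proved up to a logarithm for piecewise linear activation functions by Shmalo (Reference 9), bounds the global Lipschitz constant from below. It does not constrain the Jacobian matrix at the data, as Baum's construction shows.

Several ideas in the proofs have precedents elsewhere.

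- Logarithmic rank bounds obtained by matching linear forms modulo small subspaces occur in the work of Dvir and Shpilka and of Saxena and Seshadhri on polynomial identities (References 10 and 11).
- Coincidences under planar projections in algebraically independent directions were studied by Matoušek, Přívětivý and Škovroň (Reference 12). Equation 2.3 is a form of the doubling construction that is classical in that subject.
- Lemma 4.1 is modeled on the discrete Brascamp–Lieb inequalities (Reference 13), which derive counting bounds from conditions on subspaces.
- An arctan net is a linear combination of logarithms of complex affine functions. Critical sets of such sums are studied in Reference 14.

## 7. SUMMARY

For tanh and arctan nets with one hidden layer, requiring the Jacobian matrix to vanish at generic interpolation points reduces the capacity from order $md$ to at most $400(m+d)\lceil\log_2 2m\rceil$. Beyond that number of generic inputs, only constant nets are critical at all of them. No attempt was made to optimize the constant.

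For fixed $\varepsilon>0$ and $d^{1/2+\varepsilon}\le m\le d$, the capacity has exact order $d\log d$. In this range it exceeds the sum of Martin's two numbers by a logarithmic factor, and by no more.

Two questions remain open. For $m$ much larger than $d$, the bounds $\lfloor m/2\rfloor$ and $O(m\log m)$ do not match. Also, the upper bound uses the poles of $S'$, so it does not cover entire sigmoids such as the error function.
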